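# Consistency and inconsistency of monotone baseline hazard estimators in the Cox model with unbounded follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator and the Grenander type estimator of a monotone baseline hazard are known to be asymptotically equivalent when follow-up stops strictly inside the support of the lifetime distribution. We determine how far this restriction can be removed, under moment and nondegeneracy conditions on the covariates. For the maximum likelihood estimator it can be dropped. For the Grenander type estimator, computed up to the largest observation, it cannot. If follow-up is unbounded and the hazard is nondecreasing, this estimator is weakly consistent at a continuity point if and only if the hazard there does not exceed an explicit critical level. That level can be zero. If the hazard decreases to a positive limit, consistency holds at all continuity points or at none, according to whether the tail of the observed event times is rapidly varying. For uncensored data, with a regularly varying lower tail of the relative risk and a finite positive limiting hazard, the estimator converges in distribution to the true hazard truncated at a random level.

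*Running headline:* Monotone hazards with unbounded follow-up

## 1 Introduction

Estimation of a monotone hazard rate goes back to Grenander [7] and to Marshall and Proschan [13], and the limit distribution of the maximum likelihood estimator was found by Prakasa Rao [14]. A second method differentiates the greatest convex minorant (GCM), or least concave majorant (LCM), of an estimated cumulative hazard. Wang [17] studied this minorant for uncensored data, and Huang and Wellner [8] showed that the two methods are asymptotically equivalent under random censoring.

In the Cox model [4], a consistent isotonic estimator of the baseline hazard was given by Chung and Chang [3]. Lopuhaä and Nane [12] introduced the nonparametric maximum likelihood estimator (NPMLE) $\hat\lambda_n$ and the Grenander type estimator $\tilde\lambda_n$, which is based on the Breslow estimator. They proved that both are consistent, have the same Chernoff limit, and differ by $o_p(n^{-1/3})$ at a fixed point. Their condition (A1) requires the support of the censoring time to end before that of the lifetime. This excludes uncensored data and every unbounded censoring distribution. The condition is retained by Lopuhaä and Musta [10, 11] and by Durot and Musta [5], and in [5, 10] the Grenander type estimator is moreover computed on a fixed compact interval. The general theory of Westling and Carone [18] requires a bounded diagram and a uniformly consistent primitive. They point out that pointwise consistency may fail without the latter.

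One might expect (A1) to be a convenience, since it concerns only the far end of the time axis. We show that this is so for $\hat\lambda_n$ but not for $\tilde\lambda_n$. For a nondecreasing baseline hazard we find the exact set of continuity points at which $\tilde\lambda_n$ is consistent. For a nonincreasing one we give a necessary and sufficient condition when its limit is positive, and an integral test for consistency under all covariate and censoring distributions.

The failure occurs in ordinary models. Take a gamma baseline distribution with shape parameter 2, no censoring, and one covariate with a negative coefficient. If the covariate is exponential, $\tilde\lambda_n(x_0)$ has a random limit. If it is lognormal, $\tilde\lambda_n(x_0)\to0$ in probability for every $x_0$. If it is Gaussian, the Chernoff limit holds, but the mean absolute error does not decrease at any polynomial rate. The NPMLE has its usual Chernoff limit in all three cases.

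The reason is that a few subjects of very low risk can occupy a fixed fraction of the observed time axis. The Breslow estimator then has a relative error of order one on that stretch, and the GCM carries this error back to every fixed point. The NPMLE is protected because it weights time by the risk set. This differs from the familiar inconsistency of monotone estimators at a boundary point [9, 19], which leaves interior points unaffected. Our criteria are relatives of Gnedenko's characterization of relatively stable maxima by rapid variation [6].

Section 2 fixes the notation and recalls what we use from [12]. Section 3 states the results and gives examples. In Section 4 we separate the contribution of the tail from that of a compact interval. Section 5 proves the consistency criteria, and Section 6 the limit distribution and the risk bound. An appendix contains the proof of a preparatory lemma and the computations for the examples.

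## 2 Definitions and assumptions

We observe $n$ independent copies of $(T,\Delta,Z)$, where $T=\min(X,C)$, $\Delta=\{X\le C\}$ and $Z\in\mathbb R^p$. Braces also denote indicators. Given $Z$, the variables $X$ and $C$ are independent, and the finite lifetime $X$ has hazard
$$
r\lambda_0(x),\qquad r=e^{\beta_0'Z}.
$$
The conditional distribution of $C$ is absolutely continuous, apart from a possible atom at $+\infty$. Write $\Lambda_0(x)=\int_0^x\lambda_0$, $F_0=1-e^{-\Lambda_0}$ and $f_0=F_0'$. Let $\tau_F,\tau_G,\tau_H$ be the right end points of the supports of $X,C,T$. Define
$$
\bar H(x)=P(T>x),\qquad \Phi(x)=E[r\{T\ge x\}],
$$
$$
u(x)=P(T>x,\Delta=1)=\int_x^{\tau_H}\Phi(s)\lambda_0(s)\,ds. \tag{1}
$$
If $\lambda_0$ is monotone and $\tau_H=\infty$, put $\lambda_\infty=\lim_{x\to\infty}\lambda_0(x)$.

The first two conditions below are those of [12].

**(A1)** $\tau_H=\tau_G<\tau_F$.

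**(A2)** For some $\varepsilon>0$, $\sup_{|\beta-\beta_0|\le\varepsilon}E[|Z|^2e^{2\beta'Z}]<\infty$.

**(A3)** $E|Z|^2<\infty$, and there is an $m_0<\tau_H$ with $\Lambda_0(m_0)>0$ such that the law of $Z$ given $T\ge m_0$ is not concentrated on an affine hyperplane.

We assume (A2) and (A3) throughout, but not (A1).

### 2.1 The estimators

Let $\hat\beta_n$ maximize the partial likelihood, with $\hat\beta_n=0$ if there is no unique maximizer. Let $T_{(n)}=\max_iT_i$ and
$$
N_n(x)=\sum_i\Delta_i\{T_i\le x\},\qquad S_n(\beta,x)=\sum_ie^{\beta'Z_i}\{T_i\ge x\},\qquad \Lambda_n(x)=\int_0^x\frac{dN_n(s)}{S_n(\hat\beta_n,s)}.
$$
Each estimator in [12] is the slope of the GCM (nondecreasing case) or LCM (nonincreasing case) of a diagram $\{(w_n(x),v_n(x)):0\le x\le T_{(n)}\}$:

| estimator $\theta_n$ | target $\theta_0$ | $w_n(x)$ | $v_n(x)$ |
|---|---|---|---|
| $\hat\lambda_n$ | monotone $\lambda_0$ | $n^{-1}\int_0^xS_n(\hat\beta_n,s)\,ds$ | $n^{-1}N_n(x)$ |
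| $\tilde\lambda_n$ | monotone $\lambda_0$ | $x$ | $\Lambda_n(x)$ |
| $\tilde f_n$ | nonincreasing $f_0$ | $x$ | $1-e^{-\Lambda_n(x)}$ |

Write $\sigma_n(s,t)=(v_n(t)-v_n(s))/(w_n(t)-w_n(s))$. For fixed $x_0>0$, almost surely on $\{x_0<T_{(n)}\}$, the max-min formula [16] gives
$$
\theta_n(x_0)=\sup_{0\le s<x_0}\ \inf_{x_0\le t\le T_{(n)}}\sigma_n(s,t) \tag{2}
$$
in the nondecreasing case. In the nonincreasing case the formula is $\inf_s\sup_t$. We call $\theta_n$ *consistent at* $x_0$ if $\theta_n(x_0)\to\theta_0(x_0)$ in probability.

### 2.2 Known results under (A1)

Call $x_0\in(0,\tau_H)$ *regular* if $\theta_0$, $\Phi$ and $u$ are continuously differentiable near $x_0$, and $\theta_0(x_0)\theta_0'(x_0)\ne0$. Theorems 2 and 3 of [12] state that, under (A1) and (A2), at a regular point of a monotone $\lambda_0$,
$$
n^{1/3}\left|\frac{\Phi(x_0)}{4\lambda_0(x_0)\lambda_0'(x_0)}\right|^{1/3}\big(\hat\lambda_n(x_0)-\lambda_0(x_0)\big)\xrightarrow{d}\operatorname*{argmin}_{t\in\mathbb R}\{\mathbb W(t)+t^2\}, \tag{3}
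$$
where $\mathbb W$ is two-sided Brownian motion, and
$$
n^{1/3}\big(\tilde\lambda_n(x_0)-\hat\lambda_n(x_0)\big)\xrightarrow{p}0. \tag{4}
$$
Theorem 4 of [12] is the analogue of (3) for $\tilde f_n-f_0$, with $\lambda_0\lambda_0'$ replaced by $f_0f_0'(1-F_0)$.

## 3 Main results

We begin with the cases in which (A1) is superfluous.

**Theorem 1.** *Assume (A2) and (A3), and let $x_0\in(0,\tau_H)$ be a continuity point of the target.*

*(i) If $\lambda_0$ is monotone, then $\hat\lambda_n$ is consistent at $x_0$, and (3) holds if $x_0$ is regular.*

*(ii) If $f_0$ is nonincreasing, then $\tilde f_n$ is consistent at $x_0$, and the analogue of (3) holds if $x_0$ is regular.*

*(iii) If $\lambda_0$ is monotone and $\tau_H<\infty$, then $\tilde\lambda_n$ is consistent at $x_0$, and (4) holds if $x_0$ is regular.*

There remains $\tilde\lambda_n$ with $\tau_H=\infty$. For nondecreasing $\lambda_0$, define the *critical level*
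$$
a^*=\sup\left\{a>0:\ \lim_{x\to\infty}\frac{P\big(T>\Lambda_0(x)/a\big)}{P(T>x,\ \Delta=1)}=0\right\},\qquad \sup\emptyset=0. \tag{5}
$$
The ratio is nondecreasing in $a$ and is at least one for $a>\lambda_\infty$. Hence $0\le a^*\le\lambda_\infty\le\infty$.

**Theorem 2.** *Assume (A2) and (A3). Let $\tau_H=\infty$, let $\lambda_0$ be nondecreasing, and let $x_0>0$ be a continuity point. Then*
$$
\tilde\lambda_n\text{ is consistent at }x_0\quad\Longleftrightarrow\quad\lambda_0(x_0)\le a^*.
$$
*If $x_0$ is regular and $\lambda_0(x_0)<a^*$, then (4) holds. On the other hand, for every $a>a^*$,*
$$
\limsup_{n\to\infty}P\big(\tilde\lambda_n(x_0)\le a\big)>0. \tag{6}
$$

In particular, no moment condition that allows $\beta_0'Z$ to be unbounded below can replace (A1).

**Corollary 1.** *Let $\lambda_0$ be nondecreasing and finite on $[0,\infty)$. Suppose that $Z$ satisfies (A2), has finite second moment, and is not concentrated on an affine hyperplane.*

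*If $\beta_0'Z$ is bounded below, then under every censoring mechanism satisfying (A3), $\tilde\lambda_n$ is consistent at all continuity points in $(0,\tau_H)$. Otherwise there is such a mechanism with $\tau_H=\infty$ and $a^*=0$, under which $C$ is bounded given $Z$.*

For a nonincreasing hazard, failure takes the form
$$
\limsup_{n\to\infty}P\big(\tilde\lambda_n(x_0)>B\big)>0\qquad\text{for all }x_0>0\text{ and }B<\infty. \tag{7}
$$

**Theorem 3.** *Assume (A2) and (A3). Let $\tau_H=\infty$ and let $\lambda_0$ be nonincreasing.*

*(i) If $\int_1^\infty\lambda_0(x)x^{-1}dx<\infty$, then $\tilde\lambda_n$ is consistent at all continuity points $x_0>0$, and (4) holds at all regular points.*

*(ii) Suppose $\lambda_\infty>0$. The conclusions of (i) hold if*
$$
u(cx)/u(x)\to0\quad(x\to\infty)\qquad\text{for every }c>1. \tag{8}
$$
*If (8) fails, then (7) holds.*

*(iii) For every nonincreasing $\lambda_0$ for which the integral in (i) diverges, there is a model with this baseline hazard and one covariate that satisfies (A2), (A3) and (7).*

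Theorems 2 and 3 leave two questions open. We do not decide whether (4) holds when $\lambda_0(x_0)=a^*$. We also do not classify individual models when $\lambda_0$ decreases to zero so slowly that the integral diverges.

Next we identify the limit in a class of inconsistent cases. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process. For $\alpha>0$, let $g_1,g_2,\ldots$ be independent gamma variables with shape $\alpha+1$ and scale one, independent of the $\Gamma_i$. Put
$$
s_i=\sum_{l\le i}g_l\Gamma_l^{1/\alpha},\qquad \zeta_i=\sum_{j\ge i}\frac1{s_j},\qquad
\rho_\alpha^-=\inf_{i\ge1}\Gamma_i^{1/\alpha}\zeta_{i+1},\qquad \rho_\alpha^+=\sup_{i\ge1}\Gamma_i^{1/\alpha}\zeta_i .
$$
By the strong law and summation by parts, $s_i\sim\alpha i^{1+1/\alpha}$ and $\zeta_i\sim i^{-1/\alpha}$. Hence $0<\rho_\alpha^-\le1\le\rho_\alpha^+<\infty$ almost surely. Set $\rho_0^-=0$ and $\rho_0^+=\infty$.

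**Theorem 4.** *Assume (A2) and (A3). Suppose that there is no censoring, that $\lambda_0$ is monotone with $0<\lambda_\infty<\infty$, and that $s\mapsto P(r\le s)$ is regularly varying at zero with index $\alpha\in[0,\infty)$. Then, jointly for finitely many continuity points $x_0>0$,*
$$
\tilde\lambda_n(x_0)\xrightarrow{d}
\begin{cases}
\min\{\lambda_0(x_0),\lambda_\infty\rho_\alpha^-\}&\text{in the nondecreasing case},\\
\max\{\lambda_0(x_0),\lambda_\infty\rho_\alpha^+\}&\text{in the nonincreasing case}.
\end{cases}
$$

Even when the Chernoff limit holds, the largest observations can determine the risk.

**Theorem 5.** *Let $Z$ be standard normal, let $\beta_0\neq0$, and suppose that there is no censoring. Let $\lambda_0$ be nondecreasing and bounded. Then $a^*=\lambda_\infty$, so (3) and (4) hold at every regular point. Nevertheless, for all $x_0,a>0$,*
$$
P\big(\tilde\lambda_n(x_0)\le a\big)\ge n^{-o(1)}.
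$$
*Hence $E|\tilde\lambda_n(x_0)-\lambda_0(x_0)|^q\ge n^{-o(1)}$ for every $q>0$ whenever $\lambda_0(x_0)>0$.*

In the following examples $U$ is an independent uniform variable on $(0,1)$. They are verified in the appendix.

**Example 1.** Suppose that there is no censoring, that $\beta_0<0$, and that $\lambda_0$ is monotone with $0<\lambda_\infty<\infty$. Theorem 4 applies with $\alpha=1/|\beta_0|$ if $Z$ is standard exponential, and with $\alpha=0$ if $Z$ is lognormal. In the first case $\rho_\alpha^-$ has mass arbitrarily close to zero, and $\rho_\alpha^+$ is unbounded.

**Example 2.** Let $Z$ be standard normal and $C=Ue^{-\gamma\beta_0Z}$, where $\beta_0\ne0$ and $0<\gamma<1$. Thus subjects of lower risk are followed for longer. For every bounded nondecreasing $\lambda_0$,
$$
a^*=\lambda_\infty\exp\{-\gamma(1-\gamma)\beta_0^2\}.
$$
For the gamma hazard $\lambda_0(x)=x/(1+x)$, with $\beta_0=1$ and $\gamma=1/2$, the estimator $\tilde\lambda_n$ is therefore consistent exactly for $x_0\le1/(e^{1/4}-1)\approx3.52$.

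**Example 3.** Let $\Lambda_0(x)=x^\nu$ with $\nu\ge1$, and fix $0<d<1$. Let $Z$ be standard exponential, $\beta_0=-2\nu/(1-d)$ and $C=Ue^{Z/(1-d)}$. Then $\tilde\lambda_n(x_0)\to0$ in probability for every $x_0$. This remains true if the GCM is computed only up to the order statistic $T_{(n-\lfloor n^d\rfloor)}$.

Discarding the last few points of the diagram is therefore not a general remedy. Stopping at a fixed $M\in(x_0,\tau_H)$ is one, as the next section shows.

## 4 Localization

We first remove the effect of estimating $\beta_0$. Put $\eta_n=\max_i|(\hat\beta_n-\beta_0)'Z_i|$.

**Lemma 1.** *There is a constant $K$ such that, for all $n$ and $\delta>0$,*
$$
P(|\hat\beta_n-\beta_0|>\delta)\le\frac Kn+\frac K{n\delta^2}+P\big(\delta\max_i|Z_i|>1\big).
$$
*In particular, $\hat\beta_n-\beta_0=O_p(n^{-1/2})$ and $\eta_n=o_p(1)$.*

The proof is in the appendix. Write $S_n(x)=S_n(\beta_0,x)$ and $A_n(x)=\int_0^xdN_n/S_n$. On the whole half-line,
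$$
e^{-\eta_n}S_n\le S_n(\hat\beta_n,\cdot)\le e^{\eta_n}S_n,\qquad e^{-\eta_n}dA_n\le d\Lambda_n\le e^{\eta_n}dA_n. \tag{9}
$$
The process $\mathbb M_n=N_n-\int_0^\cdot S_n\,d\Lambda_0$ is a square integrable martingale with predictable variation $\int_0^\cdot S_n\,d\Lambda_0$; see [1]. Since $N_n\le n$, Doob's inequality gives $\sup|\mathbb M_n|=O_p(n^{1/2})$. Also, for deterministic $g\ge0$,
$$
E\int g\,dA_n\le\int_0^{\tau_H}g\,d\Lambda_0. \tag{10}
$$

By the law of large numbers and monotonicity, $S_n/n\to\Phi$ and $N_n/n\to u(0)-u$ uniformly. Together with (1) and (9), this shows that each diagram converges in probability, uniformly on $[0,L]$, for every $L<\tau_H$. The limiting chord slope $\sigma_0(s,t)$ is an average of $\theta_0$ over $(s,t)$ with positive weights.

Fix a continuity point $x_0$ and $M\in(x_0,\tau_H)$. We work on $\{M<T_{(n)}\}$, whose probability tends to one. Let $\theta_n^M$ be defined by (2), or its nonincreasing counterpart, with $t$ restricted to $[x_0,M]$. In the nondecreasing case, for small $h>0$,
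$$
\inf_{x_0\le t\le M}\sigma_n(x_0-h,t)\le\theta_n^M\le\sup_{s<x_0}\sigma_n(s,x_0+h).
$$
The left side is at least $\theta_0(x_0-h)-o_p(1)$, and the right side is at most $\theta_0(x_0+h)+o_p(1)$. The nonincreasing case is symmetric. Thus
$$
\theta_n^M\xrightarrow{p}\theta_0(x_0). \tag{11}
$$

Let $\kappa_n^-(M)$ and $\kappa_n^+(M)$ be the infimum and supremum of $\sigma_n(x_0,t)$ over $M\le t\le T_{(n)}$. For $s<x_0<t$, the slope $\sigma_n(s,t)$ is a convex combination of $\sigma_n(s,x_0)$ and $\sigma_n(x_0,t)$. In the nondecreasing and nonincreasing cases, respectively, this gives
$$
\min\{\theta_n^M,\kappa_n^-(M)\}\le\theta_n(x_0)\le\theta_n^M,\qquad
\theta_n^M\le\theta_n(x_0)\le\max\{\theta_n^M,\kappa_n^+(M)\}. \tag{12}
$$
We shall therefore check, for all $M\in(x_0,\tau_H)$, the respective conditions
$$
\kappa_n^-(M)\ge\min\{\sigma_0(x_0,M),b\}-o_p(1), \tag{13}
$$
$$
\kappa_n^+(M)\le\sigma_0(x_0,M)+o_p(1), \tag{14}
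$$
where $b\in[0,\infty]$ is a constant. By uniform convergence and the monotonicity of $\sigma_0(x_0,\cdot)$, the chords ending in $[M,L]$ satisfy these bounds for every fixed $L<\tau_H$. Only chords ending beyond $L$ need attention.

**Lemma 2.** *Condition (13) with $b=\infty$ in the nondecreasing case, and condition (14) in the nonincreasing case, hold for $\hat\lambda_n$, for $\tilde f_n$, and for $\tilde\lambda_n$ when $\tau_H<\infty$. Condition (14) also holds for $\tilde\lambda_n$ in the setting of Theorem 3(i).*

*Proof.* For $\hat\lambda_n$, use (9), the bound on $\mathbb M_n$, and $\Phi(M)>0$. Uniformly in $t\ge M$, the slope $\sigma_n(x_0,t)$ is within a factor $e^{\pm\eta_n}$ of
$$
\frac{\int_{x_0}^t\lambda_0S_n}{\int_{x_0}^tS_n}+O_p(n^{-1/2}).
$$
The fraction is monotone in $t$, in the same direction as $\lambda_0$, and at $t=M$ it converges to $\sigma_0(x_0,M)$.

For nondecreasing $\tilde\lambda_n$ with $\tau_H<\infty$, and $t>L$,
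$$
\sigma_n(x_0,t)\ge\sigma_n(x_0,L)\frac{L-x_0}{\tau_H-x_0}.
$$
Let $n\to\infty$ and then $L\uparrow\tau_H$.

For nonincreasing $\tilde\lambda_n$ and $t>L$,
$$
\sigma_n(x_0,t)\le\sigma_n(x_0,L)+e^{\eta_n}\int_{(L,\tau_H)}\frac{dA_n(x)}{x-x_0}.
$$
By (10), the mean of the integral tends to zero as $L\uparrow\tau_H$, uniformly in $n$, under either hypothesis.

For $\tilde f_n$ and $t>L$,
$$
\sigma_n(x_0,t)\le\sigma_n(x_0,L)+\frac{\min\{e^{-\Lambda_n(L)},\ \Lambda_n(T_{(n)})-\Lambda_n(L)\}}{L-x_0}.
$$
Let $n\to\infty$ and then $L\uparrow\tau_H$. If $\Lambda_0(\tau_H)=\infty$, the first term in the minimum becomes negligible. Otherwise the second does, by (9) and (10). ∎

**Lemma 3.** *If (13) holds and $\theta_0(x_0)\le b$, or if (14) holds, then $\theta_n$ is consistent at $x_0$. Suppose in addition that $x_0$ is regular and, in the case of (13), that $\theta_0(x_0)<b$. Then the result of Section 2.2 for $\theta_n$ holds: (3) for $\hat\lambda_n$, its analogue for $\tilde f_n$, and (4) for $\tilde\lambda_n$.*

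*Proof.* Consistency follows from (11) and (12). At a regular point, $\sigma_0(x_0,M)$ is strictly larger than $\theta_0(x_0)$ in the nondecreasing case, and strictly smaller in the other case. Hence (12) gives $P(\theta_n(x_0)=\theta_n^M)\to1$.

Choose $\max(M,m_0)<M_1<M_2<\tau_H$, and censor each observation additionally at an independent uniform time in $(M_1,M_2)$. Mark the estimators from this new sample by a circle. The new model satisfies (A1)–(A3), and $x_0$ is still regular, with the same $\Phi(x_0)$. By Lemma 2 and the preceding paragraph, $P(\theta_n^\circ(x_0)=\theta_n^{\circ M})\to1$.

The two samples have the same events and risk sets on $[0,M]$. Moreover,
$$
|S_n(\hat\beta_n,x)-S_n(x)|\le e^{\eta_n}|\hat\beta_n-\beta_0|\sum_i|Z_i|r_i=O_p(n^{1/2}),
$$
and the same bound holds for $\hat\beta_n^\circ$. Therefore $S_n(\hat\beta_n,x)/S_n(\hat\beta_n^\circ,x)=1+O_p(n^{-1/2})$ uniformly on $[0,M]$. Corresponding chord slopes on $[0,M]$ then agree up to a factor $1+O_p(n^{-1/2})$, uniformly. For $\tilde f_n$ this follows from
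$$
v_n(t)-v_n(s)=e^{-\Lambda_n(s)}\big(1-e^{-(\Lambda_n(t)-\Lambda_n(s))}\big)
$$
and the concavity of $1-e^{-x}$. By the max-min formula, $\theta_n^M-\theta_n^{\circ M}=O_p(n^{-1/2})$, and so
$$
\theta_n(x_0)-\theta_n^\circ(x_0)=O_p(n^{-1/2}).
$$
By Lemma 2, this relation always holds for $\hat\lambda_n$. The results of Section 2.2, applied to the new sample, finish the proof. ∎

*Proof of Theorem 1 and Theorem 3(i).* Combine Lemmas 2 and 3. ∎

## 5 Consistency of the Grenander type estimator

From now on $\tau_H=\infty$. For $x_0<t\le T_{(n)}$, the max-min formula gives
$$
\tilde\lambda_n(x_0)\le\frac{\Lambda_n(t)}{t-x_0}\quad\text{(nondecreasing case)},\qquad
\tilde\lambda_n(x_0)\ge\frac{\Lambda_n(t)-\Lambda_n(x_0)}t\quad\text{(nonincreasing case)}. \tag{15}
$$
We need two finite sample bounds. The first says that $A_n$ is accurate while the risk set is heavy. The second exhibits a subject who is still followed after all other events have occurred.

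**Lemma 4.** *Let $\Lambda_0(x)>0$. For $\varepsilon,K,y>0$ and $c>1$,*
$$
P\big(|A_n(x)-\Lambda_0(x)|>\varepsilon\Lambda_0(x),\ S_n(x)\Lambda_0(x)\ge K\big)\le\frac1{\varepsilon^2K}, \tag{16}
$$
$$
P\big(T_{(n)}>y,\ A_n(y)\le c\Lambda_0(x)\big)\ge n\bar H(y)\Big(1-\frac1c-nu(x)-n\bar H(y)\Big). \tag{17}
$$

*Proof.* The integral $\int_0^x\{S_n\ge K/\Lambda_0(x)\}S_n^{-1}d\mathbb M_n$ has mean zero and variance at most $\Lambda_0(x)^2/K$. Since $S_n$ is nonincreasing, it equals $A_n(x)-\Lambda_0(x)$ when $S_n(x)\Lambda_0(x)\ge K$. Chebyshev's inequality gives (16).

For (17), let $E_i$ be the event that $T_i>y$ and that the other $n-1$ subjects satisfy three conditions:

- none is followed beyond $y$;
- none has an observed event after $x$;
- the process $A_{n-1}$ computed from them satisfies $A_{n-1}(x)\le c\Lambda_0(x)$.

By independence, (10) and Markov's inequality, $P(E_i)\ge\bar H(y)(1-1/c-nu(x)-n\bar H(y))$. The $E_i$ are disjoint. On $E_i$, subject $i$ contributes no event in $[0,y]$ and only enlarges the denominators. Hence $A_n(y)\le A_{n-1}(y)\le A_{n-1}(x)\le c\Lambda_0(x)$. ∎

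*Proof of Theorem 2.* We first prove (13) with $b=a^*$. This is trivial if $a^*=0$, so fix $0<a<a^*$ and $0<\varepsilon<1$.

By (1), $u$ is continuous and positive, and tends to zero. For large $j$ choose $q_j$ with $u(q_j)=2^{-j}$, and put $y_j=\Lambda_0(q_j)/a$. Then $q_j\uparrow\infty$, and (5) gives $\delta_j:=2^j\bar H(y_j)\to0$. Choose $j_1$ such that $\delta_j<1/4$ for $j\ge j_1$. Then $u(y_j)\le\bar H(y_j)<u(q_{j+2})$, so
$$
y_j>q_{j+2},\qquad j\ge j_1. \tag{18}
$$

Put $K_j=n2^{-j-2}$. The number $D_j$ of events in $(q_j,q_{j+1}]$ is binomial with mean $2K_j$, so $P(D_j<K_j)\le2/K_j$. If $D_j\ge K_j$ and $S_n(q_j)\Lambda_0(q_j)<K_j$, then
$$
A_n(q_{j+1})\ge D_j/S_n(q_j)>\Lambda_0(q_j).
$$
If instead $S_n(q_j)\Lambda_0(q_j)\ge K_j$, then (16) applies at $q_j$. Combining the two cases,
$$
P\big(A_n(q_{j+1})<(1-\varepsilon)ay_j\big)\le\frac3{\varepsilon^2K_j}.
$$

Fix $k$, and let $J=J_n$ be the largest index with $K_J\ge k$. Then $J\to\infty$ and $n2^{-J}<8k$. Outside an event of probability at most $6/(\varepsilon^2k)+8k\delta_J$, we have
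$$
A_n(q_{j+1})\ge(1-\varepsilon)ay_j\quad(j_1\le j\le J),\qquad T_{(n)}\le y_J .
$$
By (18), every $t\in[q_{j_1+1},T_{(n)}]$ then lies in $[q_{j+1},y_j]$ for some $j_1\le j\le J$. Letting $n\to\infty$ and then $k\to\infty$, we obtain
$$
P\big(A_n(t)\ge(1-\varepsilon)at\ \text{ for all }t\in[q_{j_1+1},T_{(n)}]\big)\to1 .
$$
On this event, for large $L$ and all $t\in[L,T_{(n)}]$,
$$
\sigma_n(x_0,t)\ge e^{-\eta_n}(1-\varepsilon)a-\Lambda_n(x_0)/L.
$$
Since $L$, $\varepsilon$ and $a<a^*$ are arbitrary, (13) holds with $b=a^*$. Lemma 3 gives the positive assertions.

Now let $a>a^*$. Choose $a'\in(a^*,a)$ and $c\in(1,a/a')$. By (5), there are $\delta\in(0,1]$ and $x_k\to\infty$ such that $t_k=\Lambda_0(x_k)/a'$ satisfies $\bar H(t_k)\ge\delta u(x_k)$. Put $h=(1-1/c)/4$ and $n_k=\lceil h\delta/\bar H(t_k)\rceil$. Then
$$
n_k\to\infty,\qquad n_k\bar H(t_k)\to h\delta,\qquad \limsup_k n_ku(x_k)\le h.
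$$
By (17), with probability at least $2h^2\delta-o(1)$ we have $T_{(n_k)}>t_k$ and $A_{n_k}(t_k)\le ca't_k$. On this event, (9) and (15) give
$$
\tilde\lambda_{n_k}(x_0)\le e^{\eta_{n_k}}\frac{ca't_k}{t_k-x_0}=ca'+o_p(1).
$$
As $ca'<a$, this proves (6). If $\lambda_0(x_0)>a^*$, then (6) with $a\in(a^*,\lambda_0(x_0))$ rules out consistency. ∎

*Proof of Corollary 1.* Suppose $r\ge r_0>0$. The case $\tau_H<\infty$ is covered by Theorem 1. Otherwise let $a<\lambda_\infty$ and $y=\Lambda_0(x)/a$. There is a $c>1$ with $y\ge cx$ for large $x$, so $\Lambda_0(y)-\Lambda_0(x)\to\infty$. By (1),
$$
u(x)\ge r_0\bar H(y)(\Lambda_0(y)-\Lambda_0(x)).
$$
Hence $a^*=\lambda_\infty$, and Theorem 2 applies.

Suppose next that $P(r\le s)>0$ for all $s>0$. Choose $c_0$ with $\Lambda_0(c_0)>0$, and for $j\ge1$ put
$$
c_j=\max\{2c_{j-1},\ j\Lambda_0(2c_{j-1})\},\qquad \epsilon_j=1/\Lambda_0(c_j),
$$
with $\epsilon_0=\infty$. Let $C$ be uniform on $(c_j,2c_j)$ when $\epsilon_{j+1}<r\le\epsilon_j$. Then (A3) holds with $m_0=c_0$, and
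$$
u(2c_{j-1})\le P(r\le\epsilon_j),\qquad \bar H(c_j)\ge e^{-1}P(r\le\epsilon_j)>0 .
$$
For $j\ge1/a$ we have $\Lambda_0(2c_{j-1})/a\le c_j$. The ratio in (5) is then at least $e^{-1}$ at $x=2c_{j-1}$, so $a^*=0$. ∎

For Theorems 3 and 4 we need a uniform version of (16).

**Lemma 5.** *Let $\lambda_0$ be monotone with $0<\lambda_\infty<\infty$. Suppose that $u(cx)\le u(x)/2$ for some $c>1$ and all large $x$. For every $\varepsilon>0$ there are $L$ and $K$ such that, for all $n$ and $x\ge L$,*
$$
P\left(\sup_{L\le t\le x}\left|\frac{A_n(t)}{\lambda_\infty t}-1\right|>\varepsilon\right)\le\frac K{\sqrt{nu(x)}} .
$$

*Proof.* For large $z$, the number $D$ of events in $(z,cz]$ is binomial with mean $\mu\ge nu(z)/2$. Hence $P(D<\mu/2)\le\min(1,4/\mu)\le2/\sqrt\mu$.

The event $E=\{S_n(z)\Lambda_0(z)<\sqrt\mu\}$ is determined at time $z$. Since $\Lambda_0(cz)-\Lambda_0(z)\le c\Lambda_0(z)$ for large $z$, the martingale property bounds the conditional mean of $D$ on $E$ by $c\sqrt\mu$. Markov's inequality gives $P(E)\le(2+2c)/\sqrt\mu$. By (16),
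$$
P\big(|A_n(z)/\Lambda_0(z)-1|>\delta\big)\le(2+2c+\delta^{-2})\sqrt{2/(nu(z))}.
$$
Apply this at all points $z_l=x(1+\delta)^{-l}$, $l\ge0$, with $z_l\ge L/(1+\delta)$. If $(1+\delta)^m\ge c$, then $u(z_l)\ge2^{\lfloor l/m\rfloor}u(x)$. The bounds therefore sum to at most $K/\sqrt{nu(x)}$. For small $\delta$ and large $L$, the claim follows from the monotonicity of $A_n$ and $\Lambda_0(z)\sim\lambda_\infty z$. ∎

*Proof of Theorem 3(ii).* Assume (8), and choose $b_n$ with $nu(b_n)=1$. For every $c>1$ we have $nu(b_n/c)\to\infty$ and $nu(cb_n)\to0$. Fix $\varepsilon$ and take $L$ from Lemma 5. With probability tending to one, $A_n(t)\le(1+\varepsilon)\lambda_\infty t$ on $[L,b_n/c]$, and there is no event after $cb_n$. By (10),
$$
\limsup_nP\big(A_n(cb_n)-A_n(b_n/c)>\varepsilon\lambda_\infty b_n/c\big)\le(c^2-1)/\varepsilon .
$$
Letting $c\downarrow1$ shows that, with probability tending to one, $A_n(t)\le(1+2\varepsilon)\lambda_\infty t$ for all $t\ge L$. On that event,
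$$
\sigma_n(x_0,t)\le e^{\eta_n}(1+2\varepsilon)\lambda_\infty L/(L-x_0),\qquad t\ge L.
$$
We may enlarge $L$, and $\lambda_\infty\le\sigma_0(x_0,M)$. Hence (14) holds and Lemma 3 applies.

Now suppose that (8) fails. Then $u(cx)\ge\delta u(x)$ along a sequence $x\to\infty$, for some $c>1$ and $\delta>0$. Fix $B>0$, put $\varepsilon=1/(2B)$, and consider the following events for one subject:
$$
\mathcal G_1=\{\Delta=1,\ T>cx,\ rT\le\varepsilon\},\qquad
\mathcal G_2=\{\Delta=1,\ cx<T\le Dx,\ r\le D/x\}.
$$
We claim that, for a large constant $D$ and some $\delta'>0$, one of these events has probability at least $\delta'u(x)$ along a subsequence.

To prove this, suppose that $P(\mathcal G_1)=o(u(x))$. Condition on $(Z,C)$ with $r\le\varepsilon/(2cx)$ and $C>\varepsilon/r$. The event $\varepsilon/(2r)<X\le\varepsilon/r$ then implies $\mathcal G_1$. Since $\Lambda_0(t)\le t\Lambda_0(1)$ for $t\ge1$, its conditional probability is at least $\pi_0=\frac12\varepsilon\lambda_\infty e^{-\varepsilon\Lambda_0(1)}$. A subject with $\Delta=1$ and $T>cx$ who is not in $\mathcal G_1$ has $C>\varepsilon/r$. Therefore
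$$
P\big(\Delta=1,\ T>cx,\ r\le\varepsilon/(2cx)\big)\le(1+\pi_0^{-1})P(\mathcal G_1)=o(u(x)). \tag{19}
$$
Given $Z$, the observed event time has subdensity $r\lambda_0(t)e^{-r\Lambda_0(t)}P(C\ge t\mid Z)$. Increasing $t$ by $h$ multiplies this by at most $e^{-r\lambda_\infty h}$. Hence
$$
P(\Delta=1,\ T>x+h,\ r>s)\le e^{-\lambda_\infty sh}u(x).
$$
Use this with $(h,s)=((D-1)x,\varepsilon/(2cx))$ and with $(h,s)=((c-1)x,D/x)$. For large $D$ both bounds are at most $\delta u(x)/4$. Subtracting them and (19) from $u(cx)$ leaves $P(\mathcal G_2)\ge\delta u(x)/4$ eventually. This proves the claim.

Call the event so obtained $\mathcal G$. If $\mathcal G=\mathcal G_1$, let $m=1$. If $\mathcal G=\mathcal G_2$, choose $m$ with $\sum_{j=1}^m(jD+\varepsilon)^{-1}\ge BD$. For a set $I$ of $m$ indices, let $E_I$ be the event that:

- the subjects in $\mathcal G$ are exactly those in $I$;
- at time $y=\min_{i\in I}T_i$, we have $\sum_{i\notin I}r_i\{T_i\ge y\}\le\varepsilon/y$.

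For $y\ge cx$, (1) gives $u(x)\ge\lambda_\infty(1-1/c)y\Phi(y)$. Condition on the subjects in $I$, all of them in $\mathcal G$. By Markov's inequality, $E_I$ then fails with probability at most
$$
nu(x)\left(1+\frac c{(c-1)\lambda_\infty\varepsilon}\right).
$$
Take $n=\lceil h_0/u(x)\rceil$, with $h_0>0$ so small that this is eventually at most $1/2$. The $E_I$ are disjoint, so
$$
P\Big(\bigcup_IE_I\Big)\ge\frac12\binom nm(\delta'u(x))^m\to\frac{(h_0\delta')^m}{2\,m!}>0 .
$$
On $E_I$, put $t=\max_{i\in I}T_i$. If $\mathcal G=\mathcal G_1$, the jump of $A_n$ at $t$ is at least $t/(2\varepsilon)=Bt$. If $\mathcal G=\mathcal G_2$, the $m$ jumps sum to at least $\sum_{j\le m}x/(jD+\varepsilon)\ge BDx\ge Bt$. In both cases (9) and (15) give $\tilde\lambda_n(x_0)\ge e^{-\eta_n}B$ for large $x$. Since $B$ is arbitrary, (7) follows. ∎

*Proof of Theorem 3(iii).* The hypothesis gives $\sum_j\lambda_0(2^j)=\infty$. Divide the positive integers into consecutive finite blocks $I_1,I_2,\ldots$ with $\sum_{j\in I_k}\lambda_0(2^j)\ge k$. Let $\beta_0=-1$.

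A subject is of type $j\in I_k$ with probability $1/n_k$, and then has $Z=\log(k2^j)$. The remaining probability goes to type $0$, with $Z=0$. For type $j$, let $C$ be uniform on $(2^j,\frac32 2^j)$. Choose the integers $n_k$ to increase so fast that this defines a distribution with $EZ^2<\infty$. Since $Z\ge0$, (A2) holds, and (A3) holds with $m_0=1$.

Take $n=n_k$, and let $\nu_l$ be the number of subjects of type $l$. Call $j\in I_k$ *good* if $\nu_j\ge1$ and $\sum_{l\ge j}\nu_l2^{j-l}\le8$. Since $E\nu_l\le1$ for $l\ge j$, this has probability at least $1-e^{-1}-1/4>1/3$. The good indices therefore carry, in expectation, at least a third of $\sum_{j\in I_k}\lambda_0(2^j)$. It follows that
$$
P\Big(\sum_{j\text{ good}}\lambda_0(2^j)\ge k/6\Big)\ge1/6 .
$$
Given the types, the subjects are independent. One of type $j\in I_k$ has an observed event in $(\frac34 2^j,2^j]$ with probability at least $e^{-\Lambda_0(1)}\lambda_0(2^j)/(4k)$. Hence, with probability bounded away from zero, such an event occurs for some good $j$.

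At the time $t$ of that event only types $l\ge j$ are at risk, so $S_n(t)\le8/(k2^j)$. The jump of $A_n$ is at least $kt/8$. For large $k$, (15) gives $\tilde\lambda_n(x_0)\ge e^{-\eta_n}k/8$, which proves (7). ∎

## 6 Limit distribution and risk

In this section there is no censoring. The variable $Y=\Lambda_0(X)$ is exponential with rate $r$ given $Z$. Thus
$$
\psi(t):=P(Y>t)=Ee^{-tr},\qquad u=\bar H=\psi\circ\Lambda_0 .
$$

*Proof of Theorem 4.* By Karamata's theorem for Laplace transforms [2, Theorem 1.7.1′], $\psi(t)\sim\Gamma(1+\alpha)P(r\le1/t)$, where $\Gamma(\cdot)$ is the gamma function. Hence $\psi$ and $u$ are regularly varying at infinity with index $-\alpha$. Let $X_{n,1}>X_{n,2}>\cdots$ be the ordered lifetimes, and let $Y_{n,i}$ and $r_{n,i}$ be the corresponding values of $Y$ and $r$. Since $\psi(Y)$ is uniform, $(n\psi(Y_{n,i}))_{i\le k}$ converges in distribution to $(\Gamma_i)_{i\le k}$.

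*The case $\alpha>0$.* Define $b_n$ by $n\psi(b_n)=1$. By regular variation, $Y_{n,i}/b_n$ and $\lambda_\infty X_{n,i}/b_n$ converge jointly to $\Gamma_i^{-1/\alpha}$. Given all the lifetimes, the variables $r_{n,i}Y_{n,i}$ are independent. The monotone density theorem [2, Theorem 1.7.2] gives $-\psi'(t)\sim\alpha\psi(t)/t$, so
$$
E[e^{-srY}\mid Y=t]=\frac{\psi'((1+s)t)}{\psi'(t)}\to(1+s)^{-\alpha-1},\qquad t\to\infty.
$$
Hence the $r_{n,i}Y_{n,i}$ converge to the $g_i$, independently of the $\Gamma_i$. It follows that $b_nS_n(X_{n,i})=b_n\sum_{l\le i}r_{n,l}$ converges jointly to $s_i$.

Now $A_n(X_{n,i})=\sum_{j\ge i}1/S_n(X_{n,j})$. To control the remainder of this sum, note that (10) gives, for $h>0$,
$$
P\big(A_n(X_{n,k})>\sqrt h\,b_n\big)\le P(Y_{n,k}>hb_n)+\sqrt h .
$$
The right side vanishes if we let $n\to\infty$, then $k\to\infty$, and then $h\downarrow0$. Thus $A_n(X_{n,i})/b_n$ converges to $\zeta_i$, jointly with the preceding variables. By (9), the same holds for $\Lambda_n$.

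Let $R_{n,k}^-$ and $R_{n,k}^+$ be the infimum and supremum of $\Lambda_n(t)/(\lambda_\infty t)$ over $[X_{n,k+1},X_{n,1}]$. Since $\Lambda_n$ is constant between observations,
$$
R_{n,k}^-\xrightarrow{d}\min_{i\le k}\Gamma_i^{1/\alpha}\zeta_{i+1},\qquad
R_{n,k}^+\xrightarrow{d}\max_{i\le k+1}\Gamma_i^{1/\alpha}\zeta_i . \tag{20}
$$
These limits converge almost surely to $\rho_\alpha^-$ and $\rho_\alpha^+$ as $k\to\infty$.

Fix $\varepsilon>0$, and apply Lemma 5 at the point $x$ with $nu(x)=k/2$. By Chebyshev's inequality, $P(X_{n,k+1}>x)\le2/k$. Hence, for all large $L$,
$$
\lim_{k\to\infty}\limsup_{n\to\infty}P\left(\sup_{L\le t\le X_{n,k+1}}\left|\frac{\Lambda_n(t)}{\lambda_\infty t}-1\right|>2\varepsilon\right)=0 . \tag{21}
$$

Consider the nondecreasing case. Since $X_{n,k+1}\to\infty$, relations (11), (12) and (15) give
$$
\tilde\lambda_n(x_0)\le\min\{\lambda_0(x_0),\lambda_\infty R_{n,k}^-\}+o_p(1).
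$$
For $t\ge L$ we have $\sigma_n(x_0,t)\ge\Lambda_n(t)/t-\Lambda_n(x_0)/L$. Apply (12) with $M=L$, and recall that $\lambda_0(x_0)\le\lambda_\infty$. Outside the event in (21),
$$
\tilde\lambda_n(x_0)\ge\min\{\lambda_0(x_0),\lambda_\infty R_{n,k}^-\}-2\varepsilon\lambda_\infty-\Lambda_0(x_0)/L-o_p(1).
$$
Since $\varepsilon$ is arbitrarily small and $L$ arbitrarily large, (20) proves the assertion. The convergence is joint because $R^-_{n,k}$ does not depend on $x_0$.

In the nonincreasing case, (12) and (15) give the lower bound $\max\{\lambda_0(x_0),\lambda_\infty R_{n,k}^+\}-o_p(1)$. For $t\ge L$ we have $\sigma_n(x_0,t)\le\frac L{L-x_0}\Lambda_n(t)/t$. Outside the event in (21), this gives the upper bound
$$
(1+2\varepsilon)\frac L{L-x_0}\max\{\lambda_0(x_0),\lambda_\infty R_{n,k}^+\}+o_p(1).
$$
The assertion follows from (20), because $\rho_\alpha^+<\infty$.

*The case $\alpha=0$.* Define $t_n(h)$ by $n\psi(t_n(h))=h$. Slow variation gives $t_n(h')/t_n(h)\to0$ for $h<h'$. For fixed $i$, finitely many events of the form
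$$
\{n\psi(Y_{n,i})<h<h'<n\psi(Y_{n,i+1})\}
$$
cover, asymptotically, all but an arbitrarily small probability. Hence $Y_{n,i+1}/Y_{n,i}\to0$ in probability.

On such an event with $i=1$, (10) gives
$$
A_n(T_{(n)}-)=A_n\big(\Lambda_0^{-1}(t_n(h'))\big)=O_p(t_n(h'))=o_p(Y_{n,1}).
$$
So $\Lambda_n(T_{(n)}-)/T_{(n)}\to0$ in probability, and (15) settles the nondecreasing case.

For the nonincreasing case we use lack of memory, as in Rényi's representation [15]. The variables $\xi_{n,i}=S_n(X_{n,i})(Y_{n,i}-Y_{n,i+1})$, $i<n$, are independent standard exponentials. For fixed $i$, the jump of $A_n$ at $X_{n,i}$ is therefore $(1+o_p(1))\lambda_\infty X_{n,i}/\xi_{n,i}$. By (15), for every $k$,
$$
\tilde\lambda_n(x_0)\ge(1+o_p(1))\lambda_\infty\big/\min_{i\le k}\xi_{n,i}.
$$
Letting $k\to\infty$ shows that $\tilde\lambda_n(x_0)\to\infty$ in probability. ∎

*Proof of Theorem 5.* Put $Q=-\beta_0Z$, so that $\psi(t)=E\exp(-te^{-Q})$. For $c>1$, the density of $Q-\log c$ on $(w,\infty)$ is at most $c^{-w/\beta_0^2}$ times that of $Q$. Hence
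$$
\psi(ct)\le\exp(-te^{-w})+c^{-w/\beta_0^2}\psi(t).
$$
The first term is $o(\psi(t))$, because $\psi(t)\ge\exp(-te^{-w-1})P(Q>w+1)$. As $w$ is arbitrary, $\psi(ct)/\psi(t)\to0$. Since $\Lambda_0(x)\sim\lambda_\infty x$, it follows that $a^*=\lambda_\infty$. At a regular point $\lambda_0(x_0)<\lambda_\infty$, so Theorems 1 and 2 give (3) and (4).

For $0<\varepsilon<1$,
$$
e^{-1}P(Q>\log t)\le\psi(t)\le\exp(-t^\varepsilon)+P(Q>(1-\varepsilon)\log t).
$$
Thus $\log\bar H(x)\sim-(\log x)^2/(2\beta_0^2)$. Choose $x_n$ with $n\bar H(x_n)=1/8$. For every fixed $D>1$ we then have $n\bar H(Dx_n)=n^{-o(1)}$. By (17) with $c=2$,
$$
P\big(T_{(n)}>Dx_n,\ A_n(Dx_n)\le2\lambda_\infty x_n\big)\ge\tfrac14n\bar H(Dx_n)=n^{-o(1)}.
$$
Lemma 1 with $\delta=n^{-1/4}$ gives $P(\eta_n>1)=O(n^{-1/2})$. On the event above, if $\eta_n\le1$, (15) yields $\tilde\lambda_n(x_0)\le2e\lambda_\infty x_n/(Dx_n-x_0)$. For $D>2e\lambda_\infty/a$ this is eventually less than $a$. The risk bound follows on taking $a=\lambda_0(x_0)/2$. ∎

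## Appendix

*Proof of Lemma 1.* We use the martingale and concavity approach of [1]. Let $\ell$ be the log partial likelihood, and let $\bar Z(x)$ be the mean of the covariates at risk at $x$, with weights $r_i$. The martingale isometry gives
$$
E|\nabla\ell(\beta_0)|^2=E\int\sum_ir_i\{T_i\ge x\}|Z_i-\bar Z(x)|^2\,d\Lambda_0(x)\le nE[\Delta|Z|^2].
$$
Furthermore, $-\nabla^2\ell(\beta)=\sum_i\Delta_iV(\beta,T_i)$, where $V(\beta,x)$ is the covariance matrix of the covariates at risk, with weights $e^{\beta'Z_j}$.

If one probability vector dominates $c$ times another, the corresponding covariance matrices satisfy the same inequality. Hence, when $\delta\max_j|Z_j|\le1$,
$$
V(\beta,x)\ge e^{-2}\frac{S_n(m_0)}{S_n(0)}V(\beta_0,m_0),\qquad|\beta-\beta_0|\le\delta,\quad x\le m_0 .
$$
Applying (A2) at $\beta_0$ plus or minus $\varepsilon$ times each coordinate vector shows that $E[(1+|Z|^4)r^2]<\infty$. Chebyshev's inequality therefore applies to the averages that determine the right side, and to $N_n(m_0)/n$. By (A3), there is a $c>0$ such that, outside an event of probability $O(1/n)$ that does not depend on $\delta$,
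$$
N_n(m_0)\,e^{-2}\frac{S_n(m_0)}{S_n(0)}V(\beta_0,m_0)\ge cnI .
$$
If both bounds hold and $|\nabla\ell(\beta_0)|<cn\delta/2$, then $\ell$ is strictly concave on the ball $|\beta-\beta_0|\le\delta$, and smaller on its boundary than at its center. By concavity, its maximizer is unique and lies in the ball. Markov's inequality for the score gives the stated bound.

Finally, $E|Z|^2<\infty$ implies $\max_i|Z_i|=o_p(n^{1/2})$. Taking $\delta$ to be a large multiple of $n^{-1/2}$ gives the remaining assertions. ∎

*Verification of the examples.* In each example $Z$ is either Gaussian, or nonnegative and square integrable with $\beta_0<0$. Hence (A2) holds. Since $Z$ has a density, so does its law given $T\ge m_0$, and (A3) holds.

*Example 1.* We have $P(r\le s)=P(Z\ge|\beta_0|^{-1}\log(1/s))$. For exponential $Z$ this equals $s^{1/|\beta_0|}$ for $s\le1$. For lognormal $Z$ it is slowly varying, because $P(Z>z+c)/P(Z>z)\to1$. Since $u=\bar H$ is regularly varying, $a^*=0$ in the nondecreasing case, and (8) fails in the nonincreasing case. The claims about $\rho_\alpha^\pm$ follow from (6), (7) and the portmanteau theorem.

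*Example 2.* Let $Q=-\beta_0Z$ and $w=\gamma^{-1}\log x$. On $\{C>x\}$ we have $Q>w$, so $r\Lambda_0(C)\le\lambda_\infty e^{-(1-\gamma)w}\to0$. Therefore, as $x\to\infty$,
$$
\bar H(x)\sim E\big(1-e^{-\gamma(Q-w)}\big)_+,\qquad
u(x)\sim\lambda_\infty E[r(C-x)_+]=\frac{\lambda_\infty}2E\Big[e^{-(1-\gamma)Q}\big(1-e^{-\gamma(Q-w)}\big)_+^2\Big].
$$
Bound these above using $Q>w$, and below by restricting to $w+1/w<Q<w+2/w$. This gives
$$
\log\bar H(x)=-\frac{w^2}{2\beta_0^2}+O(\log w),\qquad \log u(x)=-\frac{w^2}{2\beta_0^2}-(1-\gamma)w+O(\log w).
$$
Replacing $x$ by $\Lambda_0(x)/a$ adds $\gamma^{-1}\log(\lambda_\infty/a)+o(1)$ to $w$. The logarithm of the ratio in (5) is thus
$$
w\left(1-\gamma-\frac{\log(\lambda_\infty/a)}{\gamma\beta_0^2}+o(1)\right),
$$
which gives the stated value of $a^*$.

*Example 3.* Put $V=e^{Z/(1-d)}$. Then $P(V>v)=v^{-(1-d)}$ for $v\ge1$, $r=V^{-2\nu}$ and $C=UV$. Hence $r\Lambda_0(C)\le V^{-\nu}\le1$, and for $x\ge1$,
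$$
u(x)\le E[V^{-\nu}\{V>x\}]\le x^{-(\nu+1-d)},\qquad \bar H(x)\ge\frac1{2e}(2x)^{-(1-d)} .
$$
With probability tending to one, there is no event after $x_n=(n\log n)^{1/(\nu+1-d)}$. By (9) and (10), $\Lambda_n(T_{(n)})=O_p(x_n^\nu)=o_p(n)$. For small $\varepsilon>0$ and large $n$ we have $n\bar H(\varepsilon n)\ge2n^d$, so $T_{(n-\lfloor n^d\rfloor)}>\varepsilon n$ with probability tending to one. The first bound in (15), with $t=\varepsilon n$, applies to both the full and the trimmed diagram, and it tends to zero in probability.

## References

[1] Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10**, 1100–1120.

[2] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

[3] Chung, D. and Chang, M. N. (1994). An isotonic estimator of the baseline hazard function in Cox's regression model under order restriction. *Statist. Probab. Lett.* **21**, 223–228.

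[4] Cox, D. R. (1972). Regression models and life-tables. *J. Roy. Statist. Soc. Ser. B* **34**, 187–220.

[5] Durot, C. and Musta, E. (2019). On the $L_p$-error of the Grenander-type estimator in the Cox model. arXiv:1907.06933.

[6] Gnedenko, B. (1943). Sur la distribution limite du terme maximum d'une série aléatoire. *Ann. of Math.* **44**, 423–453.

[7] Grenander, U. (1956). On the theory of mortality measurement II. *Skand. Aktuarietidskr.* **39**, 125–153.

[8] Huang, J. and Wellner, J. A. (1995). Estimation of a monotone density or monotone hazard under random censoring. *Scand. J. Statist.* **22**, 3–33.

[9] Kulikov, V. N. and Lopuhaä, H. P. (2006). The behavior of the NPMLE of a decreasing density near the boundaries of the support. *Ann. Statist.* **34**, 742–768.

[10] Lopuhaä, H. P. and Musta, E. (2016). Isotonized smooth estimators of a monotone baseline hazard in the Cox model. arXiv:1611.01506.

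[11] Lopuhaä, H. P. and Musta, E. (2018). Smoothed isotonic estimators of a monotone baseline hazard in the Cox model. *Scand. J. Stat.* **45**, 753–791.

[12] Lopuhaä, H. P. and Nane, G. F. (2013). Shape constrained non-parametric estimators of the baseline distribution in Cox proportional hazards model. *Scand. J. Stat.* **40**, 619–646. arXiv:1110.2345.

[13] Marshall, A. W. and Proschan, F. (1965). Maximum likelihood estimation for distributions with monotone failure rate. *Ann. Math. Statist.* **36**, 69–77.

[14] Prakasa Rao, B. L. S. (1970). Estimation for distributions with monotone failure rate. *Ann. Math. Statist.* **41**, 507–519.

[15] Rényi, A. (1953). On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.* **4**, 191–231.

[16] Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

[17] Wang, J.-L. (1986). Asymptotically minimax estimators for distributions with increasing failure rate. *Ann. Statist.* **14**, 1113–1131.

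[18] Westling, T. and Carone, M. (2020). A unified study of nonparametric inference for monotone functions. *Ann. Statist.* **48**, 1001–1024. arXiv:1806.01928.

[19] Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statist. Sinica* **3**, 501–515.
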